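# IDENTIFYING TRANSITION-INDEPENDENT STATE VARIABLES WITHOUT ACTION LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

State variables with independent transition dynamics can be recovered from nonlinear observations of a Markov decision process. The existing guarantee for $K$ factors requires that the actions be recorded and that $K$ of them have linearly independent effects at every transition. This paper shows that neither requirement is needed. For the same exponential-family dynamics and any finite action set, the law of two consecutive observations identifies the factors. The behavior policy may be unknown and state-dependent, and the number of actions may be unknown. The rank condition is replaced by a pairwise condition that two actions can meet for any $K$. For nonvanishing action responses, no weaker condition on the responses suffices, even with labels. When distinct actions respond differently, the actions, the policy, and the controlled dynamics are identified too. The proof uses the Ax–Schanuel theorem to separate mixtures whose sufficient statistics are unknown.

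## 1 INTRODUCTION

Many recordings of a controlled system show what happened but not what was done. Consider a video of a greenhouse whose state consists of temperature, humidity, and soil moisture. A gardener opens vents and runs sprinklers in response to all three, and keeps no log. Each variable follows its own dynamics once the action is given. In the video, however, the hidden action couples them.

Transition-Independent Factorization (TIF; Anonymous, 2027, Theorem 3.1) recovers such variables when the log is available. It assumes exponential-family transitions and a full-rank $K\times K$ action-response matrix at every transition. The learned model must also match the data separately for every action sequence.

Guarantees that work without labels rely on other information: a hidden regime with its own persistent dynamics (Hälvä & Hyvärinen, 2020), Gaussian transitions with restricted decoders or separation conditions (Balsells-Rodas et al., 2026a;b), or several distinguishable demonstrators (Schur, 2026). The difficulty is that the observed transition law is a mixture. Its logarithm does not split over factors. Classical mixture theory does not apply either, since two competing models have different sufficient statistics.

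Our key observation is that these statistics, although unknown, must serve a continuum of current states. Nontrivial cancellations between their exponentials can involve only countably many differences of natural parameters. Thus the dependence of each mixture component on the current state cannot be disguised.

**Contributions.** First, we prove that action responses are determined by action-free data. Second, we deduce factor-level identifiability without labels, under a sharp pairwise condition. For finite action sets, this strictly strengthens the TIF theorem. Third, we identify the hidden actions, the policy, and the controlled dynamics, in a result that also covers coupled factors.

## 2 PROBLEM FORMULATION

### 2.1 Transition-Independent Factored MDPs with Hidden Actions

Let $S=S_1\times\dots\times S_K$ be a product of open intervals, and let $A$ be a finite action set. We write $x=s_t$ and $y=s_{t+1}$. The dynamics are

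$$p(y\mid x,a)=\prod_{i=1}^K p_i(y_i\mid x_i,a),\qquad p_i(y_i\mid x_i,a)\propto b_i(y_i,a)\exp\big[\phi_i(y_i)\cdot\lambda_i(x_i,a)\big]. \tag{2.1}$$

The vectors $\phi_i,\lambda_i$ have any finite dimension. This is the TIF model, except that the base density $b_i$ may also depend on the action.

Actions are not observed. Put $\pi(a\mid x)=\Pr(a_t=a\mid s_t=x)$. This function is only assumed measurable and may depend on all factors jointly. The agent itself may use its whole history.

### 2.2 Action-Free Equivalence and Factor Identifiability

Observations are $o=f(s)$. A learned model has an encoder $g$ onto a product $Z=Z_1\times\dots\times Z_K$ of open intervals, a finite set $U$ of latent actions, a policy $\tilde\pi$, and dynamics $\tilde p$ of the form (2.1). Neither $|U|$ nor the dimensions of its statistics need match the true ones.

Let $h=g\circ f$, with Jacobian $J$. The models are **action-free equivalent** if they give the same conditional law of $o_{t+1}$ given $o_t$, almost surely. When $h$ is a diffeomorphism and $s_t$ has a positive density, this means

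$$\sum_{a\in A}\pi(a\mid x)\,p(y\mid x,a)=|\det J(y)|\sum_{u\in U}\tilde\pi(u\mid h(x))\,\tilde p(h(y)\mid h(x),u) \tag{2.2}$$

for Lebesgue-almost every $(x,y)$.

The learned model **identifies the factors** if $h_j(s)=\psi_j(s_{\sigma(j)})$ for a permutation $\sigma$ and diffeomorphisms $\psi_j$ of intervals.

## 3 IDENTIFIABILITY THEORY

The *response* of factor $i$ is the vector $c_i(x_i,y_i)\in\mathbb R^A$ with entries

$$c_i(x_i,y_i,a)=\phi_i'(y_i)\cdot\partial_{x_i}\lambda_i(x_i,a). \tag{3.1}$$

These are the rows of the action-response matrix of TIF. Two factors $i\ne k$ are **twins** if there are $\kappa\in\mathbb R^A$ and $C^1$ diffeomorphisms $\xi_i:S_i\to\mathbb R$, $\xi_k:S_k\to\mathbb R$ such that

$$c_l(x_l,y_l)=\xi_l'(x_l)\,\xi_l'(y_l)\,\kappa\qquad\text{for }l\in\{i,k\}\text{ and all }x_l,y_l. \tag{3.2}$$

In suitable coordinates, twins both range over the whole line and have the same constant response.

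**Theorem 3.1 (Identifiability of Transition-Independent Factors without Action Labels).** *Let the true and learned dynamics have the form (2.1), with finite action sets. Assume:*

1. *The maps $f$ and $g$ are $C^1$ diffeomorphisms.*
2. *In both models, the sufficient statistics and natural parameters are $C^1$, and the base densities are positive and measurable. The state $s_t$ has a positive density.*
3. ***Response condition.** In at least one of the two models, (a) no response vector $c_i(x_i,y_i)$ is zero, and (b) no two factors are twins.*
4. ***Coverage.** The policies $\pi$ and $\tilde\pi$ are positive.*

*If the models are action-free equivalent, then the learned model identifies the factors.*

Appendix A gives the proof.

For finite action sets, the TIF theorem is a special case. In its model, the support of the next state depends on neither the state nor the action, so the reachability of all states used in its proof makes the base densities positive. Its rank condition implies our Condition 3, because a full-rank matrix has no zero row and no parallel rows. Finally, averaging its labeled equality over uniformly random actions gives (2.2) with positive policies.

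The mechanism behind Theorem 3.1 does not use the factorization. Consider any dynamics

$$p(y\mid x,a)\propto b(y,a)\exp[\phi(y)\cdot\lambda(x,a)] \tag{3.3}$$

with finite-dimensional $\phi,\lambda$. Define the response matrices by $D^a_{ik}(x,y)=\partial_{x_i}\lambda(x,a)\cdot\partial_{y_k}\phi(y)$. Under (2.1), $D^a$ is diagonal with entries (3.1). In the true coordinates, the learned response matrices $\tilde D^u$ become

$$H^u(x,y)=J(x)^\top\,\tilde D^u(h(x),h(y))\,J(y).$$

**Theorem 3.2 (Invariance of Action Responses).** *Let two models of the form (3.3), with finite action sets, satisfy Conditions 1 and 2 and be action-free equivalent. For almost every $(x,y)$, the following measures on $\mathbb R^{K\times K}$ are equal:*

$$\sum_{a}\pi(a\mid x)\,p(y\mid x,a)\,\delta_{D^a(x,y)}=|\det J(y)|\sum_{u}\tilde\pi(u\mid h(x))\,\tilde p(h(y)\mid h(x),u)\,\delta_{H^u(x,y)}. \tag{3.4}$$

Equation (2.2) says only that these measures have the same total mass. Theorem 3.2 says that they agree atom by atom. If different actions give different atoms, the labels can therefore be restored.

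**Corollary 3.3 (Identifiability of Actions, Policy, and Dynamics).** *In Theorem 3.2, assume also Condition 4. Suppose the set of $(x,y)$ at which the matrices $D^a$ are pairwise distinct is connected and has full measure. Group together the latent actions that have the same function $\tilde D^u$. Then the groups can be indexed bijectively as $(U_a)_{a\in A}$ so that, almost everywhere,*

$$\pi(a\mid x)=\sum_{u\in U_a}\tilde\pi(u\mid h(x)),$$

$$p(y\mid x,a)=|\det J(y)|\sum_{u\in U_a}\frac{\tilde\pi(u\mid h(x))}{\pi(a\mid x)}\,\tilde p(h(y)\mid h(x),u).$$

*In particular, $|U|\ge|A|$. If $|U|=|A|$, the policies and controlled dynamics agree up to $h$ and a relabeling of actions.*

Appendix B gives the proof.

## 4 LEARNING WORLD MODELS WITHOUT ACTION LABELS

### 4.1 World Model Components

The theory calls for an invertible encoder, one transition branch per factor, and a softmax policy over latent actions. The policy may read the whole latent state. It is enough to know an upper bound on $|A|$, since Theorem 3.1 permits surplus latent actions.

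### 4.2 World Model Estimation

When the observation space is open in $\mathbb R^K$, the population objective is

$$\mathbb E\Big[\log\sum_{u\in U}\tilde\pi(u\mid z_t)\prod_{j=1}^K\tilde p_j(z_{t+1,j}\mid z_{t,j},u)+\log|\det J_g(o_{t+1})|\Big],\qquad z_t=g(o_t). \tag{4.1}$$

Suppose the true model satisfies Condition 3, has a finite objective, and belongs to a class satisfying Conditions 1, 2, and 4. Any other member falls short of its objective by the expected KL divergence between their conditional laws. Every global maximizer therefore satisfies (2.2) and identifies the factors.

## 5 EVALUATION

We evaluate the theorem analytically and report no experiments. We ask which new cases it covers, and whether its conditions can be removed.

### 5.1 Factor Identifiability

**The synthetic environment of TIF.** There, $S_i=(-5,5)$, $\phi_i(y)=y+0.05y^2$, and actions are uniform. The parameter $\lambda_i(x,a)$ is a rescaled hyperbolic tangent of

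$$0.2x+0.25\tanh x+0.1\sin x+0.5\,\mathbf H_{a,i}\,x,$$

where each column of the matrix $\mathbf H$ sums to zero. Some action has $\mathbf H_{a,i}\ge0$, and its response is positive everywhere. This gives Condition 3(a). The responses are bounded on a bounded domain, while each $\xi_l'$ in (3.2) is non-integrable. Hence there are no twins, and this environment is identifiable with its action labels deleted.

**Two actions for any number of factors.** Let $A=\{1,2\}$ and $y_i\sim\mathcal N(\rho_i(a)x_i,1)$, with $\rho_i=\big(\tfrac12,\tfrac{i}{K+1}\big)$. The responses $c_i=\rho_i$ are nonzero and pairwise non-parallel, so Theorem 3.1 applies for every $K$. A rank-$K$ condition cannot hold once $K>2$.

### 5.2 Key Conditions for Factor Identifiability

**Condition 3(b) is sharp among conditions on the responses.** Suppose $i,k$ are twins. Replace their dynamics by $\xi_l(y_l)\sim\mathcal N(\kappa(a)\xi_l(x_l),1)$. The resulting model has the form (2.1) and exactly the same responses. Rotating $(\xi_i,\xi_k)$ by $45^\circ$ preserves its dynamics for every action, so it is not identifiable even with labels. Thus, under 3(a), a family of responses guarantees identifiability if and only if it has no twins.

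**The exponential family cannot be dropped.** Let $K\ge2$, $A=\{1,\dots,K\}$, and

$$p_i(y\mid x,a)\propto e^{-y^2/2}\big(1+e^{\,y+\mathbf 1[a=i]\,x}\big).$$

The matrix $(\partial_x\partial_y\log p_i(y\mid x,a))_{i,a}$ is diagonal with positive diagonal, so it has full rank everywhere. However, each $p_i$ is a mixture of $\mathcal N(0,1)$ and $\mathcal N(1,1)$. The action-free kernel is therefore a mixture of the laws $\mathcal N(u,I)$, $u\in\{0,1\}^K$, with positive state-dependent weights. For any rotation $R$, take $z=Rs$, dynamics $z_{t+1}\sim\mathcal N(Ru,I)$, and those weights as the policy. This model is action-free equivalent to the true one.

**A continuum of latent actions cannot be allowed.** In the two-action example, write $y=u+e$ with independent $e\sim\mathcal N(0,\tfrac12I)$. Treat $u\in\mathbb R^K$ as the latent action. Every rotation again gives an equivalent transition-independent model.

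**Recovering actions needs distinct responses.** Split each action $a$ into $(a,+)$ and $(a,-)$ by multiplying $b_1$ by $\chi_\pm(y_1)=(1+e^{\mp y_1})^{-1}$. Give these actions probabilities $\pi(a\mid x)\,\mathbb E[\chi_\pm(y_1)\mid x,a]$. Since $\chi_++\chi_-=1$, the action-free law is unchanged. The two new actions share a response, and the data cannot distinguish the pair from a single action.

## 6 RELATED WORK

**Nonlinear ICA and Identifiability in RL.** Our model and the responses (3.1) come from TIF (Anonymous, 2027), which builds on the exponential families of Khemakhem et al. (2020). Comparing mixed derivatives across time goes back to Hyvärinen & Morioka (2017) and was developed by Hälvä et al. (2021) and Schell & Oberhauser (2023). Condition 3 descends from their dependence and non-Gaussianity conditions, and Step 4 of our proof starts from their idea. Those three papers need independent sources, a property that a shared hidden action generally destroys. Zhang et al. (2026) identify linear Gaussian controlled models up to an orthogonal map, using observed actions.

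**Hidden Regimes and Latent Actions.** The closest label-free results treat a hidden regime that is itself a Markov chain (Hälvä & Hyvärinen, 2020; Morioka et al., 2021). They require a full-rank regime transition matrix, which excludes independently drawn actions, and the state does not feed back into the regime. Kivva et al. (2022) and Balsells-Rodas et al. (2026a) use Gaussian components and piecewise affine decoders. Balsells-Rodas et al. (2026b) allow feedback, with Gaussian transitions and conditions on regime separation and persistence. Theorem 3.1 needs no persistence, Gaussianity, or separation margin, and it allows any $C^1$ diffeomorphic decoder.

Latent actions have been identified from deterministic transitions (Lachapelle, 2025) and from diversity among demonstrators (Schur, 2026). Corollary 3.3 treats stochastic transitions and a single policy, at the price of the exponential-family form.

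**Mixtures and Exponential Sums.** Yakowitz & Spragins (1968) reduce identifiability within a fixed mixture family to linear independence. Across two unknown families, linear independence fails, as the last example above shows. We control this failure with the theorem of Ax (1971). The choice of a subspace of maximal defect in Lemma A.1 is borrowed from the predimension arguments used to study exponential equations (Zilber, 2002; Kirby, 2009).

## 7 CONCLUSION

Transition-independent factors with exponential-family dynamics can be identified from pairs of observations alone. The unlabeled transition law determines the action responses. When these do not vanish, the only possible obstruction is a pair of twins. When they also distinguish the actions, the policy and the controlled dynamics are determined as well.

**Limitations.** The results concern exact population laws and give no sample complexity. Like the TIF theorem, they need transition densities and an invertible observation map, so they do not cover deterministic grid worlds. Sharpness is proved among conditions on the responses. We do not classify the base densities for which a model with twins remains identifiable.

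## A IDENTIFIABILITY WITHOUT ACTION LABELS

We use two published results.

**Ax–Schanuel theorem** (Ax, 1971, Theorem 3, in a weak form). *Let $q_1,\dots,q_n$ be holomorphic germs at a point of a complex manifold. Suppose no nontrivial rational linear combination of them is constant. Then, in the field of meromorphic germs,*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(q_1,\dots,q_n,e^{q_1},\dots,e^{q_n})\ge n.$$

**Stratification** (Chirka, 1989, §5). *The common zero set of any family of entire functions on $\mathbb C^N$ is a complex analytic set. Every such set is a disjoint union of countably many connected, locally closed complex submanifolds, called strata.*

We also use the Lebesgue density theorem and one elementary fact: if a $C^1$ map is constant on a measurable set $E$, its derivative vanishes at every density point of $E$.

*Proof of Theorems 3.1 and 3.2.* There are five steps. The first three use only (3.3) and Conditions 1 and 2.

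- **Step 1:** Rewrite action-free equivalence as a family of vanishing exponential sums.
- **Step 2:** Split these sums along the cosets of a countable group.
- **Step 3:** Show that terms in one coset share a response, proving Theorem 3.2.
- **Step 4:** Show that only a pair of factors with opposite constant responses can still be mixed.
- **Step 5:** Exclude such a pair and conclude.

**Step 1: From Equivalence to Exponential Sums.**

Collect the features of the next state in the measurable map $\eta:S\to\mathbb R^N$ given by

$$\eta(y)=\Big(\phi(y),\ \tilde\phi(h(y)),\ \big(\log b(y,a)\big)_{a\in A},\ \big(\log[\tilde b(h(y),u)\,|\det J(y)|]\big)_{u\in U}\Big).$$

With $e_a,e_u$ denoting standard basis vectors, define the $C^1$ maps

$$\mu_a(x)=\big(\lambda(x,a),0,e_a,0\big),\qquad \mu_u(x)=\big(0,\tilde\lambda(h(x),u),0,e_u\big).$$

Let $w_a(x)$ be $\pi(a\mid x)$ divided by the normalizing constant of (3.3). Let $w_u(x)$ be minus the corresponding learned quantity at $h(x)$. Set

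$$F_x(\zeta)=\sum_{r\in A\sqcup U}w_r(x)\,e^{\mu_r(x)\cdot\zeta},\qquad\zeta\in\mathbb C^N. \tag{A.1}$$

Equation (2.2) says that $F_x(\eta(y))=0$ for almost every $(x,y)$.

Let $\Omega\subseteq\mathbb R^N$ be the support of the image under $\eta$ of a probability measure equivalent to Lebesgue measure on $S$. By Fubini's theorem and continuity of $F_x$, there is a set $X_0\subseteq S$ of full measure such that $F_x$ vanishes on $\Omega$ for every $x\in X_0$. Also, $\eta(y)\in\Omega$ for almost every $y$.

Stratify the common zero set of $\{F_x:x\in X_0\}$. Then every $F_x$ with $x\in X_0$ vanishes on every stratum, and $\eta(y)$ lies in a stratum for almost every $y$.

**Step 2: Splitting the Sums.**

For a connected complex submanifold $M\subseteq\mathbb C^N$, define the real linear subspace

$$C_M=\{\mu\in\mathbb R^N:\ \mu\cdot\zeta\text{ is constant on }M\}.$$

**Lemma A.1.** *There is a countable subgroup $\Gamma_M\subseteq\mathbb R^N$ with the following property. Suppose a finite sum $\sum_r w_re^{\mu_r\cdot\zeta}$, with $w_r\in\mathbb C$ and $\mu_r\in\mathbb R^N$, vanishes on $M$. Then for each coset of $\Gamma_M+C_M$, the subsum with $\mu_r$ in that coset vanishes on $M$.*

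*Proof.* If $M$ is a point, then $C_M=\mathbb R^N$ and there is only one coset. Otherwise, choose a linear complement $V$ of $C_M$ in $\mathbb R^N$. Exponents in $C_M$ give constant factors on $M$, which can be absorbed into $w_r$. So we may assume that all $\mu_r$ lie in $V$. We work with germs at a fixed point of $M$.

For a finite-dimensional $\mathbb Q$-subspace $W\subseteq V$, put

$$\mathbb F_W=\mathbb C\big(e^{v\cdot\zeta}:v\in W\big),\qquad \operatorname{def}(W)=\dim_{\mathbb Q}W-\operatorname{trdeg}_{\mathbb C}\mathbb F_W.$$

The field $\mathbb F_W$ is algebraic over the field generated by the exponentials of a basis $v_1,\dots,v_n$ of $W$. Since $V\cap C_M=\{0\}$, the Ax–Schanuel theorem applies to $q_l=v_l\cdot\zeta$. All $q_l$ belong to $\mathbb C(\zeta_1,\dots,\zeta_N)$, whose transcendence degree is at most $N$. Hence $\operatorname{trdeg}_{\mathbb C}\mathbb F_W\ge n-N$, that is, $\operatorname{def}(W)\le N$.

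The defect is an integer bounded above, so some subspace $\Gamma$ maximizes it. This subspace is countable, and we take $\Gamma_M=\Gamma$.

Suppose $v_1,\dots,v_m\in V$ are $\mathbb Q$-independent modulo $\Gamma$, and let $W=\Gamma+\sum_l\mathbb Qv_l$. The inequality $\operatorname{def}(W)\le\operatorname{def}(\Gamma)$ says that $\mathbb F_W$ has transcendence degree at least $m$ over $\mathbb F_\Gamma$. Therefore

$$e^{v_1\cdot\zeta},\dots,e^{v_m\cdot\zeta}\ \text{ are algebraically independent over }\mathbb F_\Gamma. \tag{A.2}$$

Now consider a vanishing sum. Its exponents generate a finitely generated, torsion-free subgroup of $V/\Gamma$. Choose $v_1,\dots,v_m$ representing a $\mathbb Z$-basis of this subgroup. Each $e^{\mu_r\cdot\zeta}$ is an element of $\mathbb F_\Gamma$ times a Laurent monomial in the $e^{v_l\cdot\zeta}$. Two terms have the same monomial exactly when their exponents lie in the same coset of $\Gamma$.

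By (A.2), the coefficient of each monomial is zero. Each coset subsum thus vanishes as a germ, and hence on the connected manifold $M$. □

The group $\Gamma_M$ does not depend on the sum. In particular, it does not depend on $x$.

**Step 3: Invariance of the Responses.**

For a stratum $M$, indices $r,r'$, and $\gamma\in\Gamma_M$, consider the relatively closed set

$$E=\{x\in S:\ \mu_r(x)-\mu_{r'}(x)\in\gamma+C_M\}.$$

There are countably many such sets. Remove from $X_0$ every point that belongs to one of them without being a density point of it. The remaining set $X_1$ has full measure. Likewise, the set $Y_1$ of those $y$ that belong to some $\eta^{-1}(M)$ and are density points of it has full measure.

Fix $x\in X_1$ and $y\in Y_1$, with $\eta(y)\in M$. Suppose $\mu_r(x)$ and $\mu_{r'}(x)$ lie in the same coset of $\Gamma_M+C_M$. Then $x$ is a density point of a set on which $\mu_r-\mu_{r'}$ is constant modulo $C_M$. Consequently,

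$$v_i:=\partial_{x_i}(\mu_r-\mu_{r'})(x)\in C_M\qquad\text{for every }i. \tag{A.3}$$

The last two blocks of $v_i$ vanish, so $v_i\cdot\eta$ is a $C^1$ function on $S$. By (A.3), it is constant on $\eta^{-1}(M)$. Its gradient at $y$ is therefore zero.

The matrix with entries $\partial_{y_k}[\partial_{x_i}\mu_r(x)\cdot\eta(y)]$ is $D^a(x,y)$ for $r=a$ and $H^u(x,y)$ for $r=u$. We have shown that indices in the same coset have the same such matrix. The indices with any prescribed matrix thus form a union of coset classes. By Lemma A.1, their terms in (A.1) sum to zero at $\zeta=\eta(y)$. This is (3.4), and Theorem 3.2 is proved.

**Step 4: The Structure of Any Remaining Mixing.**

Assume from now on the hypotheses of Theorem 3.1. Equation (2.2) is symmetric in the two models, so we may suppose that Condition 3 holds for the true one.

By Condition 4, all weights in (3.4) are positive. Hence

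$$\{D^a(x,y):a\in A\}=\{H^u(x,y):u\in U\} \tag{A.4}$$

almost everywhere. Both are finite families of continuous functions, so (A.4) holds everywhere.

Define the continuous rank-one projections

$$\Pi^j(x)=J(x)^{-1}e_je_j^\top J(x),\qquad j=1,\dots,K.$$

They sum to the identity, and the row space of $\Pi^j$ is spanned by $\nabla h_j$. Since $\tilde D^u$ is diagonal, $\Pi^j(x)^\top H^u=H^u\,\Pi^j(y)$. By (A.4), the same holds for every $D^a$. Taking the $(i,k)$ entry gives the identity in $\mathbb R^A$

$$\Pi^j_{ki}(x)\,c_k(x_k,y_k)=\Pi^j_{ik}(y)\,c_i(x_i,y_i). \tag{A.5}$$

Call $i\ne k$ *linked* if $\Pi^j_{ik}(y)\ne0$ for some $j,y$. The responses are nonzero, so (A.5) then shows that $\Pi^j_{ki}$ vanishes nowhere, and in turn that $\Pi^j_{ik}$ vanishes nowhere. In particular, being linked is symmetric. Suppose the graph of links has a connected component $L$ with $|L|\ge2$.

We will reparametrize individual factors by $C^1$ diffeomorphisms. This preserves the hypotheses and the links. A change of coordinate $\xi$ divides the response by $\xi'(x_i)\xi'(y_i)$.

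*The responses in $L$ are constant.* For linked $i,k$, freeze all variables in (A.5) except $x_i,y_i$. This expresses $c_i$ as $\alpha_i(x_i)\beta_i(y_i)$ times a fixed nonzero vector, with $\alpha_i,\beta_i$ continuous and nowhere zero. Linked factors have parallel responses, so a single vector $\kappa\ne0$ serves all of $L$.

Use a primitive of $\beta_i$ as the new coordinate. After renaming $\alpha_i$, we have $c_i=\alpha_i(x_i)\kappa$, and (A.5) becomes

$$\Pi^j_{ki}(x)\,\alpha_k(x_k)=\Pi^j_{ik}(y)\,\alpha_i(x_i),\qquad i,k\in L.$$

The left side does not involve $y$, so the $L\times L$ block of each $\Pi^j$ is constant. For linked $i,k$, the ratio $\alpha_i(x_i)/\alpha_k(x_k)$ is then constant, so both functions are constant. After rescaling the coordinates,

$$c_i=\pm\kappa\qquad(i\in L). \tag{A.6}$$

*The mixing on $L$ is linear.* Each $\Pi^j$ is block diagonal with respect to the components of the graph. Having rank one, it is supported in a single block. Taking traces, exactly $|L|$ of the projections are supported in $L$. Call their index set $\tilde L$.

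For $j\notin\tilde L$, the function $h_j$ does not depend on $x_L$. For $j\in\tilde L$, the gradient $\nabla h_j$ is a nonzero multiple of a fixed vector $\ell_j$ supported in $L$. As $S$ is convex, $h_j$ is a $C^1$ function of $\ell_j\cdot x$ with nonvanishing derivative. Reparametrizing these learned factors gives

$$h_{\tilde L}(x)=\Lambda x_L\qquad\text{for an invertible constant matrix }\Lambda. \tag{A.7}$$

*The factors in $L$ range over $\mathbb R$.* Let $i\in L$, and choose $k\ne i$ and $j\in\tilde L$ with $\Pi^j_{ik}\ne0$. Take $\bar x\in S$ and $x=\bar x\pm\epsilon e_k\in S$. The number $\epsilon>0$ can be chosen independently of $\bar x_i$.

Because $Z$ is a product, replacing the $j$-th coordinate of $h(\bar x)$ by $h_j(x)$ gives a point of $Z$. By (A.7), its preimage has $i$-th coordinate $\bar x_i\pm\epsilon\Pi^j_{ik}$. Thus $S_i$ is invariant under a nonzero translation in both directions, so $S_i=\mathbb R$.

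Two factors with the same sign in (A.6) would now be twins. By Condition 3(b), $L$ consists of exactly two factors, with opposite signs.

**Step 5: Excluding Opposite Responses.**

Relabel so that $L=\tilde L=\{1,2\}$, $c_1=\kappa$, and $c_2=-\kappa$. On this block $\Pi^1+\Pi^2=I$, so both $\Pi^1_{21}$ and $\Pi^2_{21}$ are nonzero. Hence both rows of $\Lambda$ have a nonzero first entry. After rescaling the learned factors,

$$h_j(x)=x_1+\theta_jx_2,\qquad Z_j=\mathbb R\qquad(j=1,2).$$

The $L\times L$ block of $H^u$ is $\Lambda^\top\operatorname{diag}(\tilde c_1,\tilde c_2)\Lambda$, with the learned responses evaluated at the action $u$. By (A.4), this block lies in the finite set $\{\kappa(a)\operatorname{diag}(1,-1):a\in A\}$. It is continuous on a connected domain and is therefore constant.

So the two learned responses are constants $d_1(u),d_2(u)$. Taking determinants, either both vanish or $d_1(u)d_2(u)<0$. Integrating the constant mixed derivatives gives

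$$\begin{aligned}p_2(y_2\mid x_2,a)&\propto p_2(y_2\mid0,a)\,e^{-\kappa(a)x_2y_2},\\ \tilde p_j(z_j'\mid z_j,u)&\propto\tilde p_j(z_j'\mid0,u)\,e^{d_j(u)z_jz_j'}.\end{aligned} \tag{A.8}$$

Evaluate both sides of (3.4) on the set of matrices with nonzero $L\times L$ block, and normalize in $y$. For almost every $x$, this gives one probability law for $y$ with two descriptions:

- a mixture of the true transitions with $\kappa(a)\ne0$;
- a mixture of the learned transitions with $d_1(u)d_2(u)<0$, written in the true coordinates.

Choose a sequence of such states with $x_1\to+\infty$ and $|x_2|\le1$.

In the first description, the laws of $y_2$ are tight. Indeed, by (A.8), each of the finitely many components lies stochastically between its laws at $x_2=-1$ and $x_2=1$.

In the second description, $z_1=h_1(x)$ and $z_2=h_2(x)$ tend to $+\infty$. For a positive density $q$ on $\mathbb R$ and $\tau>0$, the law proportional to $q(v)e^{\tau v}$ gives $(-\infty,R]$ probability at most $e^{-\tau}/\int_{R+1}^\infty q$. The symmetric bound holds for $\tau<0$.

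By (A.8), $h_1(y)$ and $h_2(y)$ therefore tend in probability to opposite infinities under each of the finitely many components. This holds whatever the mixture weights are. But

$$h_1(y)-h_2(y)=(\theta_1-\theta_2)\,y_2$$

is tight, a contradiction.

Hence no two factors are linked, and every $\Pi^j(x)$ is diagonal. A diagonal rank-one projection is a coordinate projection. By continuity and connectedness, $\Pi^j=e_{\sigma(j)}e_{\sigma(j)}^\top$ on all of $S$. The projections sum to the identity, so $\sigma$ is a permutation.

Thus $\nabla h_j$ is everywhere a nonzero multiple of $e_{\sigma(j)}$. Since $S$ is a product of intervals, $h_j(s)=\psi_j(s_{\sigma(j)})$ for a $C^1$ diffeomorphism $\psi_j:S_{\sigma(j)}\to Z_j$. This proves Theorem 3.1. □

## B IDENTIFIABILITY OF ACTIONS, POLICY, AND DYNAMICS

*Proof of Corollary 3.3.* Equation (A.4) used only Theorem 3.2 and Condition 4, so it holds here. Let $G$ be the connected set of full measure on which the $D^a$ are pairwise distinct.

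Fix $u\in U$. The sets $\{(x,y)\in G:H^u=D^a\}$, for $a\in A$, are disjoint and relatively closed, and they cover $G$. By connectedness, one of them is all of $G$. Call its index $\tau(u)$. As $G$ is dense, $H^u=D^{\tau(u)}$ everywhere.

The map $\tau$ is onto by (A.4). Since $J$ is invertible, $\tau(u)=\tau(u')$ exactly when $\tilde D^u=\tilde D^{u'}$ as functions. So the groups in the statement are $U_a=\tau^{-1}(a)$.

Comparing the masses of the atom $D^a(x,y)$ in (3.4) gives, almost everywhere,

$$\pi(a\mid x)\,p(y\mid x,a)=|\det J(y)|\sum_{u\in U_a}\tilde\pi(u\mid h(x))\,\tilde p(h(y)\mid h(x),u).$$

Integrating over $y$ yields the formula for the policy. Dividing by $\pi(a\mid x)>0$ yields the formula for the dynamics. □
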